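# Minimax-Optimal Risk-Averse Pareto Set Identification with Fixed Budget and Fixed Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of the Pareto set of $K$ bounded arms under mean reward and mean-variance risk. Nonaga et al. (2025) bound the probability of simple regret at least $\epsilon$ after $n$ pulls by $4Kn\exp(-(n-2K)\epsilon^2/(8K))$, using an algorithm tuned to $\epsilon$. For any $\gamma\in(0,1)$, we obtain $C_\gamma W(\epsilon)\exp(-(1-\gamma)n\epsilon^2/K)$ for all $\epsilon$ at once. Here $W(\epsilon)=O(1/\epsilon)$ is the unknown covering number of the Pareto front. With fixed confidence, $(1+\gamma)K\epsilon^{-2}\ln(C_\gamma W(\epsilon)/\delta)$ pulls suffice. We prove matching lower bounds and find the exact minimax leading constant when $K\epsilon\to0$ and when $K\epsilon\to\infty$. In the second regime the constant is an explicit function of the risk parameter, with three phases.

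**Keywords:** Stochastic multi-armed bandits; Pareto set identification; Minimax sample complexity

## 1 Introduction

In best arm identification, a learner samples unknown distributions and is judged only on a final recommendation. With fixed confidence, median elimination finds an $\epsilon$-best arm in $O(K\epsilon^{-2}\ln(1/\delta))$ pulls, avoiding the $\ln K$ cost of estimating every arm (Even-Dar et al., 2002). Hassidim et al. (2020) sharpened the leading constant for many arms. With fixed budget, Zhao et al. (2023) obtained guarantees for all $\epsilon$ simultaneously.

Pareto set identification extends this problem to several objectives. Auer et al. (2016) and Kone et al. (2023) gave gap-dependent fixed-confidence bounds, and Ararat and Tekin (2023) analyzed uniform sampling. In the worst case these bounds are of order at least $K\epsilon^{-2}\ln(K/\delta)$. For exact identification, Crépon et al. (2024) attained optimality as $\delta\to0$ on a fixed instance, and Kone et al. (2024) gave fixed-budget bounds. Shan et al. (2026) obtained minimax rates up to logarithms for gap-separated instances of a multi-objective arena model.

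The closest earlier result that removes $\ln K$ is due to Cheu et al. (2018). Their skyline problem has one unknown objective and a known order on the other. Its complexity is $\Theta(K\epsilon^{-2}\ln(\min\{K,1/\epsilon\}/\delta))$, and their algorithm relies on the known order.

Nonaga et al. (2025) introduced the risk-averse problem studied here, in which both objectives are unknown functionals of one reward distribution. Their main theorems state that the algorithm RAMGapE has fixed-budget error probability and fixed-confidence stopping time at most

$$4Kn\exp\Big(-\frac{(n-2K)\epsilon^2}{8K}\Big)\qquad\text{and}\qquad 2K+O\Big(\frac K{\epsilon^2}\ln\frac{K\log_2^2(1/\epsilon)}{\delta}\Big).$$

They give no lower bound. We improve these results in three respects.

1. **Adaptation to the front.** In both settings, the covering number of the front replaces $K$ in the union bound. The fixed-budget algorithm needs neither this number nor $\epsilon$, and its exponent is nearly eight times larger.
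2. **Matching lower bounds.** We determine the minimax complexity up to absolute constants, for every risk parameter and every feasible covering number.
3. **Exact constants.** We determine the leading constant with few arms and with many arms. We also show that our fixed-budget exponent is optimal among algorithms that must succeed at every $\epsilon$.

Our algorithms borrow the geometric schedule of median elimination and the knockout structure of Falahatgar et al. (2017). As in Hassidim et al. (2020), they spend almost all of the budget in the first round. The lower bound follows Cheu et al. (2018) in placing independent subproblems along the front.

## 2 Problem Setting

There are $K\ge2$ arms. Arm $i$ has a distribution on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. Given $\rho\ge0$, put

$$\alpha=\frac1{3+\rho},\qquad \xi_i=\alpha(\sigma_i^2-\rho\mu_i),\qquad \theta_i=(\theta_i^1,\theta_i^2)=(\mu_i,-\xi_i).$$

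Vector inequalities and additions of scalars are coordinatewise, and $\|\cdot\|$ is the maximum norm. The quantity $M(i,j)=\max_c(\theta_i^c-\theta_j^c)$ satisfies the triangle inequality. Arm $j$ *dominates* $i$ if $M(i,j)<0$, and $D^+$ is the set of undominated arms. As in Nonaga et al. (2025), the gaps are

$$\Delta_i=\begin{cases}\displaystyle\min\Big\{\min_{j\in D^+\setminus\{i\}}\min\{M(i,j),M(j,i)\},\ \min_{j\notin D^+}\big(M(j,i)^++\Delta_j\big)\Big\},& i\in D^+,\\[2mm] \displaystyle\max_{j\in D^+}\big(-M(i,j)\big),& i\notin D^+.\end{cases}$$

The *simple regret* of a set $S$ is $r_S=\max_{i\in S\triangle D^+}\Delta_i$, with $r_{D^+}=0$.

Arm $j$ *$t$-covers* $i$ if $M(i,j)\le t$. The *width* $W(t)$ is the smallest size of a set of arms that $t$-covers every arm. Clearly $W(t)\le|D^+|$, and Lemma 7 shows that

$$W(\epsilon)\le\overline W:=\min\Big\{K,\Big\lceil\frac1{4(3+\rho)\epsilon}\Big\rceil\Big\}.$$

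We call $S$ *$\epsilon$-accurate* if every arm $i$ has some $j\in S$ with $M(i,j)<\epsilon$, and $M(j,i)>-\epsilon$ for all $j\in S$ and all $i$. By Lemma 6, this implies $r_S<\epsilon$.

**Fixed budget.** Let $N_b(\omega)$ be the least budget with which some algorithm achieves $\mathbb P[r_{\hat S}\ge\epsilon]\le\delta$ on every instance with $W(\epsilon)\le\omega$.

**Fixed confidence.** Let $N_c(\omega)$ be the infimum of the worst-case expected stopping time under the same requirement. Then $N_c(\omega)\le N_b(\omega)$. We omit $\omega$ when all instances are allowed.

A *batch* consists of fresh samples from one arm, with the arm and the size chosen before sampling. Its estimate $\hat\theta$ is the plug-in estimate, and its *error* is $\|\hat\theta-\theta\|$. The first two moments are $\int_0^1(1-F)\,dx$ and $\int_0^12x(1-F)\,dx$. Since $\alpha(1+2+\rho)=1$, the error is at most $\sup_x|\hat F(x)-F(x)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the tail of this supremum by $2e^{-2st^2}$ for $s$ samples. Thus, conditionally on the past,

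$$\mathbb P[\|\hat\theta-\theta\|\ge t]\le2e^{-2st^2}.\tag{1}$$

## 3 Chain Tournament Algorithm

The Chain Tournament (CT) groups arms that appear totally ordered and keeps one leader from each group. Few ungrouped arms can share a value of either objective. A union bound over the ungrouped arms therefore does not grow with $K$.

Fix $\gamma\in(0,1)$, and put $R=\lceil200/\gamma\rceil$ and $g=2R^4$.

**Algorithm 1: Tournament$(A,m)$**, where $m$ is a positive multiple of $R$.

Set $A_0=A$, $Q=\emptyset$, and

$$m_l=mR^{3l},\qquad \eta_l=R^{1-l}/\sqrt m,\qquad K_l=|A|R^{-4l}.$$

For $l=0,1,\dots$:

1. Draw a *pilot* batch of size $m_l/R$ from each $i\in A_l$, with estimate $\tilde\theta_i$. The *cell* of $i$ is $\lfloor\tilde\theta_i/\eta_l\rfloor\in\mathbb Z^2$.
2. While there are $g$ ungrouped arms with pairwise comparable cells, group them. One with the largest cell is the *leader*, and the others are its *followers*. Arms left ungrouped are *loose*.
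3. Draw a *main* batch of size $m_{l+1}$ from each leader and $m_l$ from every other arm of $A_l$, with estimates $\hat\theta_i$. Call $i$ *confirmed* if $\|\hat\theta_i-\tilde\theta_i\|\le\eta_l$.
4. Store each confirmed loose arm in $Q$ with its main estimate. Discard each confirmed follower of a confirmed leader. The remaining arms form $A_{l+1}$.
5. If $A_{l+1}=\emptyset$, return $Q$. If $|A_{l+1}|>K_{l+1}$, declare an *overflow* and return $Q=A$ with the level-0 main estimates.

**Algorithm 2: Thin$(A,t,L)$.**

Run Tournament$(A,m)$ with $R=200$, where $m$ is the least multiple of $200$ that is at least $L/t^2$. Return a smallest $B\subseteq Q$ such that every $j\in Q$ has some $k\in B$ with $\hat\theta_j\le\hat\theta_k+3t$. The sweep in Lemma 7(a) computes $B$.

**Algorithm 3: CT.**

- **CTb$(n)$.** Run Tournament$([K],m)$ with $m=R\lfloor n/((R+4)K)\rfloor$. Return the empirical Pareto set of $Q$. If $m=0$, return $[K]$.
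- **CTc$(\epsilon,\delta)$.** For $k=0,1,\dots$, put $L_k=2^k\ln(C_2/\delta)$ and $B=\text{Thin}([K],R\epsilon,2L_k)$, until $|B|\le e^{L_k}$. Then return the output of CTb with
$$n=\big\lceil(1+30/R)K\epsilon^{-2}\ln(20RC_1|B|/\delta)\big\rceil.$$

The constants $C_1,C_2$ depend only on $\gamma$ and are fixed in Appendices B.2 and B.3.

### Theoretical Guarantees

Below, $C_\gamma$ depends only on $\gamma$. The proofs are in Appendix B.

**Theorem 1 (Fixed budget).** *CTb makes at most $n$ pulls. On every instance and for every $\epsilon\in(0,1]$,*

$$\mathbb P[r_{\hat S}\ge\epsilon]\le\mathbb P[\hat S\text{ is not }\epsilon\text{-accurate}]\le C_\gamma W(\epsilon)\exp\Big(-(1-\gamma)\frac{n\epsilon^2}K\Big).$$

**Theorem 2 (Fixed confidence).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. CTc always stops. With probability at least $1-\delta$, it returns an $\epsilon$-accurate set after at most*

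$$(1+\gamma)\frac K{\epsilon^2}\ln\frac{C_\gamma W(\epsilon)}\delta$$

*pulls.*

These two theorems use the form of the risk only through (1). They therefore hold for every risk that is 1-Lipschitz in the distribution function under the supremum norm. This includes scaled conditional value-at-risk, $\xi=-p\,\mathrm{CVaR}_p=-\int_0^1(p-F(x))^+dx$. Nonaga et al. (2025) left CVaR to future work.

**Theorem 3 (Minimax rate).** *There are absolute constants $c_1,c_2>0$ such that, for all $K\ge2$, $\rho\ge0$, $\epsilon\le1/6000$, $\delta\le1/100$ and integers $1\le\omega\le\overline W$,*

$$c_1\frac K{\epsilon^2}\ln\frac\omega\delta\le N_c(\omega)\le N_b(\omega)\le c_2\frac K{\epsilon^2}\ln\frac\omega\delta.$$

For the exact constants, define

$$G(b)=\max_{|z|\le1}\frac{(1-z^2)(b+z)^2}4,\qquad \kappa(\rho)=\min\Big\{8,\ \frac{2(3+\rho)^2}{G(3)},\ \frac{(3+\rho)^2}{2G(\rho)}\Big\}.$$

**Theorem 4 (Exact constants).** *Fix $\rho$, and let $\epsilon\to0$ and $\delta\to0$ at arbitrary relative rates.*

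*(i) If $K\epsilon\to0$, and $K$ is even or $K\to\infty$, then*

$$N_b\sim N_c\sim\frac K{\epsilon^2}\ln\frac K\delta.$$

*(ii) If $K\epsilon\to\infty$, then*

$$N_b\sim N_c\sim\frac K{\kappa(\rho)\,\epsilon^2}\ln\frac1{\epsilon\delta}.$$

Numerically, $\kappa(0)\approx7.26$ and $\kappa(\rho)=8$ for $0.15\le\rho\le2.67$. Always $\kappa(\rho)>2$, and $\kappa(\rho)\to2$ as $\rho\to\infty$. The corresponding coefficient in the RAMGapE exponent is $1/8$.

By part (i), a general bound $CW(\epsilon)^a e^{-bn\epsilon^2/K}$ requires $b\le1$ and $a\ge b$. Theorem 1 is thus optimal in both the exponent and the power of $W$. Part (ii) uses an algorithm that knows $\epsilon$ and guarantees only $r_{\hat S}<\epsilon$. The next result shows that knowing $\epsilon$ is necessary.

**Proposition 5 (Cost of an unknown allowance).** *Fix $\rho$ and let $K$ be even. Suppose a fixed-budget algorithm satisfies $\mathbb P[r_{\hat S}\ge\epsilon']\to0$ as $n\to\infty$, for every instance and every $\epsilon'>0$. Then*

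$$\limsup_{n\to\infty}\Big(-\frac1n\ln\sup_\nu\mathbb P_\nu[r_{\hat S}\ge\epsilon]\Big)\le(1+o(1))\frac{\epsilon^2}K,$$

*where the supremum is over instances and $o(1)\to0$ as $\epsilon\to0$, uniformly in $K$.*

## 4 Conclusion

The minimax complexity of mean-variance Pareto set identification is $\Theta(K\epsilon^{-2}\ln(\overline W/\delta))$ in both settings, and narrower fronts can be exploited without prior knowledge.

Three limitations remain. The constants $C_\gamma$ are very large, and we make no claim about practical performance at small budgets. Gap-dependent bounds can be smaller on well-separated instances. When $K\epsilon$ is of constant order, we determine the rate but not the leading constant.

## References

- Ç. Ararat and C. Tekin. Vector optimization with stochastic bandit feedback. *AISTATS*, 2023.
- P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
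- A. Cheu, R. Sundaram, and J. Ullman. Skyline identification in multi-armed bandits. *ISIT*, 2018.
- É. Crépon, A. Garivier, and W. Koolen. Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*, 2024.
- I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM J. Comput.*, 2009.
- E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.
- A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- C. Kone, E. Kaufmann, and L. Richert. Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*, 2023.
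- C. Kone, E. Kaufmann, and L. Richert. Bandit Pareto set identification: the fixed budget setting. *AISTATS*, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- S. Nonaga, K. Tabata, Y. Mizuno, and T. Komatsuzaki. Risk-averse best arm set identification with fixed budget and fixed confidence. arXiv:2506.22253, 2025.
- L. T. Shan, J. Ai, and Z. Ren. Beyond scalar leaderboards: adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447, 2026.
- Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.

## Appendix A. Geometry of the Gaps and the Width

For $d\in\mathbb R^2$, define

$$\psi(d)=\max\{d^1/2,\ d^2,\ |d^1-d^2|/2\},$$

where superscripts denote coordinates. The function $\psi$ is subadditive, $0\le\psi(d)\le\|d\|$, and $\max_c d^c\le2\psi(d)$. The first inequality below is also contained in Kone et al. (2024, Lemma 1).

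**Lemma 6.** *If $i\in D^+$ and $k\ne i$, then $\Delta_i\le M(i,k)$ and $\Delta_i\le\psi(\theta_i-\theta_k)$.*

*Proof.* With $d=\theta_i-\theta_k$, we have

$$M(i,k)+M(k,i)^+=\max\{d^1,d^2,|d^1-d^2|\}\le2\psi(d).$$

**Case 1: $k\in D^+$.** Then $\Delta_i\le\min\{M(i,k),M(k,i)\}$, which gives both claims.

**Case 2: $k\notin D^+$ and $\Delta_k=-M(k,i)$.** Then $\Delta_i\le\Delta_k\le d^2$, which gives both claims.

**Case 3: $k\notin D^+$ and $\Delta_k=-M(k,h)$ for some $h\in D^+\setminus\{i\}$.** Then $\Delta_i\le M(i,h)\le M(i,k)-\Delta_k$. Adding $\Delta_i\le M(k,i)^++\Delta_k$ gives the second claim. ∎

**Lemma 7.** *Let $s,t>0$.*

*(a) There are $W(t)$ arms no two of which are $t$-covered by the same arm.*

*(b) $W(t)\le2\lceil s/t\rceil W(s)$.*

*(c) $W(t)\le\lceil\alpha/(4t)\rceil$.*

*Proof.* (a) We use the standard greedy sweep (see Diakonikolas and Yannakakis, 2009). Take an uncovered arm $i$ with the largest first coordinate. Among the arms that $t$-cover $i$, select an arm $j$ with the largest second coordinate. Then $j$ covers every uncovered arm that shares a covering arm with $i$. Repeat until all arms are covered. The selected arms form a cover, and no two of the arms $i$ share a covering arm. Both sets therefore have size $W(t)$.

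For (b) and (c), note that the arms in an axis-parallel strip of width $t$ are $t$-covered by the one that is best in the other coordinate.

(b) If $j$ $s$-covers $i\in D^+$, then $\theta_i^c\in[\theta_j^c,\theta_j^c+s]$ for some $c$. So $D^+$ lies in $2\lceil s/t\rceil W(s)$ strips of width $t$. A cover of $D^+$ covers every arm.

(c) Let $j$ have the largest mean. Variances lie in $[0,1/4]$, so every arm satisfies $\theta_i^2\le\theta_j^2+\alpha/4$. The arms not covered by $j$ thus lie in $\lceil\alpha/(4t)\rceil-1$ horizontal strips. ∎

## Appendix B. Theoretical Analysis

### B.1 Analysis of the Tournament

In this subsection $K=|A|$, $R\ge200$, and $C$ denotes constants depending only on $R$.

**Lemma 8.** *The tournament makes at most $(1+4/R)Km$ pulls. Its overflow probability $p$ is at most $C\exp(-\frac12(K/g^2)^{1/4})$.*

*Proof.* Level $l$ runs only if $1\le|A_l|\le K_l$. It costs at most

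$$K_lm_l(1/R+1+R^3/g)\le KmR^{-l}(1+2/R).$$

Summing over $l$ gives the first claim.

Call a level-$l$ batch *bad* if its error exceeds $\eta_l/2$. By (1), each batch is bad with conditional probability at most $q_l=2\exp(-R^{l+1}/2)$. Every unconfirmed arm has a bad batch, so

$$|A_{l+1}|\le K_l/g+g\cdot\#\{\text{bad batches}\}.$$

Since $K_{l+1}=2K_l/g$, an overflow at level $l$ requires at least $b=\lceil K_l/g^2\rceil$ bad batches out of at most $2K_l$. This has probability at most $(2eg^2q_l)^b\le\exp(-R^lb)$, because $4eg^2\le e^{R/4}$.

Finally, $b\ge1$ and $b\ge(K_l/g^2)^{1/4}$. Hence $R^lb\ge\frac12R^l+\frac12(K/g^2)^{1/4}$, and we sum over $l$. ∎

**Lemma 9.** *Each $i\in A$ can be assigned an heir $i^\dagger\in Q$ such that, for every fixed $i$, coordinate $c$, real $z$ and $t>0$:*

*(a)* $\mathbb P[\hat\theta_{i^\dagger}\not\ge\theta_i-t]\le Ce^{-mt^2}$.

*(b)* $\mathbb P[\exists j\in Q:\ \theta_j^c\le z,\ \hat\theta_j^c\ge z+t]\le Ce^{-mt^2}$.

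*(c)* $\mathbb P[\exists j\in Q:\ \theta_j^c\le\theta_i^c-t,\ \hat\theta_j^c\ge\hat\theta_{i^\dagger}^c]\le Ce^{-(1-17/R)mt^2}$.

*Proof.* By enlarging $C$, we may assume $mt^2\ge R^4$, that is, $\eta_0\le t/R$. Let $e_l(j)$ be the error of the main batch of $j$ at level $l$.

**Step 1: the heir.** Start from $i_0=i$. If $i_l$ is discarded at level $l$, let $i_{l+1}$ be its leader. If $i_l$ enters $A_{l+1}$, let $i_{l+1}=i_l$. If $i_l$ is stored, let $i^\dagger=i_l$. In an overflow, let $i^\dagger=i$ instead.

If $j$ is discarded with leader $k$, then

$$\hat\theta_j\le\tilde\theta_j+\eta_l\le\tilde\theta_k+2\eta_l\le\hat\theta_k+3\eta_l.$$

Without overflow, it follows that

$$\hat\theta_{i^\dagger}\ge\theta_i-e_0(i)-3\sum_{l\ge0}\eta_l-\sum_{l\ge1}(E_l+E_l').$$

Here $E_l=e_l(i_l)$, and $E'_l$ is the main error at level $l-1$ of the leader of $i_{l-1}$. Undefined terms are zero. Both errors come from batches of size at least $m_l$, so each exceeds $tR^{-l}$ with probability at most $2\exp(-2R^lmt^2)$. Thus, outside the overflow and an event of probability at most $Ce^{-2mt^2}$,

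$$\hat\theta_{i^\dagger}\ge\theta_i-e_0(i)-7t/R.\tag{2}$$

**Step 2: the stored arms.** Let $U_l$ be the maximum of $(\hat\theta_j^c-z)^+$ over the confirmed loose arms of level $l$ with $\theta_j^c\le z$. It is zero if there are none. Condition on the history through the level-$l$ pilots.

Cells in one row or column are comparable, so each row and column has fewer than $g$ loose arms. For an integer $h\ge0$, a confirmed arm with $\hat\theta_j^c-z-s\in[h\eta_l,(h+1)\eta_l)$ has $\tilde\theta_j^c$ in a fixed interval of length $3\eta_l$. At most $4g$ loose arms have their pilot estimate there. Since $m_l\eta_l^2\ge1$, for every $s>0$,

$$\mathbb P[U_l\ge s\mid\text{pilots}]\le\sum_{h\ge0}8g\,e^{-2m_l(s+h\eta_l)^2}\le16g\,e^{-2m_ls^2}.\tag{3}$$

In particular, $U_l<t/R$ for all $l\ge1$, except with probability at most $Ce^{-2mt^2}$.

**Step 3: two independent errors.** Let $X,Y\ge0$ be independent with tails at most $16ge^{-2ms^2}$. Integration gives $\mathbb Ee^{2(1-1/R)mX^2}\le16gR$, and likewise for $Y$. Since $(X+Y)^2\le2X^2+2Y^2$,

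$$\mathbb P[X+Y\ge s]\le Ce^{-(1-1/R)ms^2}.\tag{4}$$

**Step 4: no overflow.** Claim (a) follows from (1) and (2), and (b) follows from (3).

For (c), take $z=\theta_i^c-t$. Outside the exceptional events of Steps 1 and 2, the event in (c) implies $e_0(i)+U_0\ge(1-8/R)t$. The variable $U_0$ does not involve the main batch of $i$, because $\theta_i^c>z$. So $e_0(i)$ and $U_0$ are independent given the level-0 pilots. Apply (4) and $(1-1/R)(1-8/R)^2\ge1-17/R$.

**Step 5: overflow.** Claim (a) follows from (1). The event in (b) requires $e_0(j)\ge t$ for some $j$. The event in (c) requires $e_0(i)+e_0(j)\ge t$ for some $j\ne i$. Their intersections with the overflow have probabilities at most

$$\min\{p,\ 2Ke^{-2mt^2}\}\qquad\text{and}\qquad\min\{p,\ CKe^{-(1-1/R)mt^2}\}.$$

Now use $\min\{p,x\}\le p^{1/R}x^{1-1/R}$ and $Kp^{1/R}\le C$, which follows from Lemma 8. ∎

### B.2 Error Bound for the Fixed-Budget Setting

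*Proof of Theorem 1.* Lemma 8 gives the budget. If $m=0$, then $n\epsilon^2/K\le R+4$ and the bound is trivial for a large enough constant.

Otherwise, let $\mathcal C$ be an $(\epsilon/R)$-cover of size at most $2RW(\epsilon)$, as given by Lemma 7(b). Put $t=(1-1/R)\epsilon$. Suppose the event of Lemma 9(c) occurs for no $i\in\mathcal C$ and neither coordinate. Fix an arm $k$, and choose $i\in\mathcal C$ with $\theta_k\le\theta_i+\epsilon/R$.

- Some $j\in\hat S$ has $\hat\theta_j\ge\hat\theta_{i^\dagger}$. Then $\theta_j^c>\theta_i^c-t\ge\theta_k^c-\epsilon$ for both $c$, so $M(k,j)<\epsilon$.
- If $j\in Q$ and $M(j,k)\le-\epsilon$, then $\theta_j\le\theta_i-t$. Hence $i^\dagger$ dominates $j$ empirically, and $j\notin\hat S$.

Thus $\hat S$ is $\epsilon$-accurate. Since $m\ge(1-4/R)n/K-R$ and $\epsilon\le1$, a union bound gives

$$\mathbb P[\hat S\text{ is not }\epsilon\text{-accurate}]\le C_1W(\epsilon)\exp\big(-(1-23/R)n\epsilon^2/K\big)\tag{5}$$

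for some $C_1\ge1$ depending only on $R$. ∎

### B.3 Stopping Time for the Fixed-Confidence Setting

**Lemma 10.** *Let $L\ge200t^2$. Thin$(A,t,L)$ makes at most $3|A|L/t^2$ pulls, and $|B|\le\lceil1/t\rceil$. For an absolute constant $C_0$:*

*(a) Each fixed $i\in A$ is $5t$-covered by $B$, except with probability at most $C_0e^{-L}$.*

*(b) If $A=[K]$, then $\mathbb P[|B|>W(t)]\le C_0W(t)e^{-L}$.*

*Proof.* The cost follows from Lemma 8. The size bound follows by dividing the estimated means into strips of width $t$.

(a) Apply Lemma 9(a), and Lemma 9(b) with $z=\theta_i^c-5t$ for both $c$. Outside these events, some $k\in B$ has $\hat\theta_k\ge\hat\theta_{i^\dagger}-3t\ge\theta_i-4t$. Hence $\theta_k\ge\theta_i-5t$.

(b) For each $i$ in a smallest $t$-cover, apply Lemma 9(a), and Lemma 9(b) with $z=\theta_i^c+t$. Outside these events, any $j\in Q$ covered by $i$ has $\hat\theta_j\le\theta_i+2t\le\hat\theta_{i^\dagger}+3t$. The heirs of the cover are therefore a feasible choice of $B$. ∎

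*Proof of Theorem 2.* Put $t=R\epsilon$ and $C_2=\max\{12C_0,e^{100R^2}\}$. The loop ends because $|B|\le K$. Consider two events at iteration $k$.

The first is that $|B|\le e^{L_k}$ and $|B|<W(5t)$. By Lemma 7(a), fix $\min\{W(5t),\lfloor e^{L_k}\rfloor+1\}$ arms no two of which are $5t$-covered by the same arm. On this event $B$ misses one of them. Its probability is therefore at most $2C_0e^{-L_k}$.

The second is that $W(t)\le e^{L_k}$ and $|B|>W(t)$. Its probability is at most $C_0e^{-L_k}$.

With probability at least $1-6C_0e^{-L_0}\ge1-\delta/2$, neither event ever occurs. The final iteration then satisfies

$$W(5t)\le|B|\le W(t)\le W(\epsilon),\qquad L_k\le\max\{L_0,2\ln W(\epsilon)\}.$$

The loop thus costs at most $24R^{-2}K\epsilon^{-2}\ln(C_2W(\epsilon)/\delta)$ pulls.

Lemma 7(b) gives $W(\epsilon)\le10R|B|$. By (5) and $(1+30/R)(1-23/R)\ge1$, the final call fails with conditional probability at most $\delta/2$. Adding the costs and using $30/R+24/R^2\le\gamma$ completes the proof. ∎

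### B.4 Lower Bounds

A *$(w,s)$-family* has $w$ disjoint blocks of arms, with any remaining arms fixed. Block $k$ contains disjoint sets $B_{k1},\dots,B_{ks}$ and marked arms $b_{kj}\in B_{kj}$. Its distributions are determined by a state, which is $0$, $(j,+)$ or $(j,-)$. We require two properties.

- Passing from $0$ to $(j,\pm)$ changes only arms in $B_{kj}$. For one sample from such an arm, the log-likelihood ratio of state $0$ against $(j,\pm)$ has absolute value at most $\Gamma$. Its mean under state $0$ is at most $J$.
- Whatever the other states are, $r_S<\epsilon$ forces $b_{kj}\in S$ in state $(j,+)$ and $b_{kj}\notin S$ in state $(j,-)$.

**Lemma 11.** *Suppose an algorithm has error probability at most $\delta$ and expected stopping time at most $wsT$ throughout a $(w,s)$-family. If $\pi>0$ and $p=1-\pi-2\delta>0$, then*

$$JT+\Gamma\sqrt{2T}\ge p\ln\frac{p\pi w}{4\delta}.$$

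*Proof.* Draw the states independently, giving probability $\pi/(2s)$ to each nonzero state. Let $\mathcal F$ be the full transcript, including the output. The likelihood factors over blocks, so the states are independent given $\mathcal F$.

Let $f_k$ be the posterior probability that the output violates the requirement of block $k$, and let $f=\sum_kf_k$. The posterior error probability is at least $1-e^{-f}\ge\frac12\min\{1,f\}$. Therefore

$$\mathbb P[f>1]\le2\delta,\qquad\mathbb E[f\mathbf 1_{f\le1}]\le2\delta.$$

Let $Z^\pm_{kj}$ be the total log-likelihood ratio of state $0$ against $(j,\pm)$, and put $Y_{kj}=\max\{0,Z^+_{kj},Z^-_{kj}\}$. For each $j$, the output violates the requirement of one of the states $(j,\pm)$. Bayes' rule gives

$$f_k\ge\frac\pi{2s}\,\mathbb P[k\text{ is in state }0\mid\mathcal F]\sum_je^{-Y_{kj}}.$$

Choose $(k,j)$ uniformly and independently. Let $H$ be the event that $f\le1$ and block $k$ is in state $0$. Then $\mathbb P[H]\ge p$ and $\mathbb E[\mathbf 1_He^{-Y_{kj}}]\le4\delta/(\pi w)$. By Jensen's inequality and $Y_{kj}\ge0$,

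$$\mathbb E[\mathbf 1_HY_{kj}]\ge p\,\mathbb E[Y_{kj}\mid H]\ge p\ln\frac{p\pi w}{4\delta}.$$

Let $T_{kj}$ count the pulls in $B_{kj}$, so that $\mathbb ET_{kj}\le T$ for the random pair. Fix any state vector with block $k$ in state $0$. Then $Z^\pm_{kj}\le JT_{kj}+X^\pm$, where $X^\pm$ is a stopped martingale with $\mathbb E(X^\pm)^2\le\Gamma^2\mathbb ET_{kj}$. Hence

$$Y_{kj}\le JT_{kj}+\sqrt{(X^+)^2+(X^-)^2}.$$

Averaging and applying Cauchy–Schwarz gives $\mathbb E[\mathbf 1_HY_{kj}]\le JT+\Gamma\sqrt{2T}$. ∎

**The distributions.** Let $\nu(\mu,v)$ put masses $p_0=1-\mu-v/2$, $v$ and $p_1=\mu-v/2$ on $0$, $\frac12$ and $1$. Its objective vector is

$$\big(\mu,\ \phi(\mu)+\alpha v/4\big),\qquad\phi(\mu)=\alpha(\rho\mu-\mu+\mu^2),\qquad|\phi'|\le1.$$

Suppose $p_0,p_1$ are bounded away from zero. Changing $\mu$ by a small $u$ then gives

$$\Gamma=O(|u|),\qquad J=\frac{u^2}2\Big(\frac1{p_0}+\frac1{p_1}\Big)+O(|u|^3).\tag{6}$$

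For a center $\mu^*$, the base point of block $k\in[w]$ has parameters

$$\bar\mu_k=\mu^*+20k\epsilon,\qquad\bar v_k=160(w-k)\epsilon/\alpha.$$

From one base point to the next, the first objective rises by $20\epsilon$ and the second falls by at least $20\epsilon$. Every arm below stays within $9\epsilon$ of its base point. So arms $i,j$ in different blocks have $M(i,j),M(j,i)\ge\epsilon$. They neither dominate each other nor reduce each other's gaps below $\epsilon$. All parameters satisfy $|\mu-\mu^*|\le23w\epsilon$ and $v\le160w\epsilon/\alpha$.

**The pair family** ($s=1$). Block $k$ consists of the marked arm $b=\nu(\bar\mu_k,\bar v_k)$ and the arm $a=\nu(\bar\mu_k,\bar v_k+28\epsilon/\alpha)$. State $(1,\pm)$ changes the mean of $b$ by $\pm\epsilon/2$ and that of $a$ by $\mp\epsilon/2$.

In state $(1,+)$, both $M(a,b)$ and $M(b,a)$ are at least $\epsilon$, so $b$ must be returned. In state $(1,-)$, we have $M(b,a)\le-\epsilon$, so $b$ must be excluded.

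**The anchor family** ($s=\lfloor K/w\rfloor-1$, with a parameter $1<\lambda\le3$). Block $k$ has $s$ marked *bulk* arms $\nu(\bar\mu_k,\bar v_k)$ and an anchor

$$a=\nu\big(\bar\mu_k+(\lambda-1)\epsilon,\ \bar v_k+28\epsilon/\alpha\big).$$

Surplus arms are unmarked bulk arms of block 1. The anchor's second objective exceeds that of the bulk by between $5\epsilon$ and $9\epsilon$. State $(j,\pm)$ changes the mean of bulk arm $j$ by $\pm\lambda\epsilon$. The anchors always form an $\epsilon$-cover, so $W(\epsilon)\le w$.

In state $(j,-)$, we have $M(j,a)\le-\epsilon$, so $j$ must be excluded.

In state $(j,+)$, let $d$ be the displacement of $\theta_j$, so that $|d^2|\le d^1=\lambda\epsilon$. Both $j$ and $a$ are Pareto optimal, and $M(j,a),M(a,j)\ge\epsilon$. Every other bulk arm $i$ is dominated by $a$ and satisfies

$$M(i,j)^++\Delta_i\ge(-d^2)^++\max\{d^1-\epsilon,\ d^2\}\ge\max\{d^1-\epsilon,\ d^2,\ d^1-d^2-\epsilon\}.$$

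Thus $\Delta_j\ge\epsilon$, and we have a $(w,s)$-family, **provided that $\psi(d)\ge\epsilon$** in every block.

*Proof of Theorem 3.* The upper bound is Theorem 1 with $\gamma=\frac12$. For the lower bound there are two cases.

**Case 1: $\alpha\ge1000\epsilon$.** Use the anchor family with $\mu^*=\frac12$, $\lambda=2$ and

$$w=\min\{\omega,\ \lfloor K/2\rfloor,\ \lfloor\alpha/(1000\epsilon)\rfloor\}.$$

Then $\psi(d)\ge d^1/2=\epsilon$ and $p_0,p_1\ge0.4$.

**Case 2: $\alpha<1000\epsilon$.** Then $\omega\le250$ and $\rho>3$, so $\phi'\ge\frac13$. Take one block of $s=K$ Bernoulli$(\frac12)$ arms. Let state $(j,\pm)$ change the mean of arm $j$ by $\pm3\epsilon$. Both objectives move by at least $\epsilon$ in the same direction. This is a $(1,K)$-family with $W(\epsilon)=1$.

In both cases $\omega/1000\le w\le\omega$, $ws\ge K/3$, and $J,\Gamma^2=O(\epsilon^2)$ with absolute constants. Apply Lemma 11 with $\pi=\frac12$. Since $w/\delta\ge100$, its right side is at least an absolute multiple of $\ln(\omega/\delta)$. The same is then true of $\epsilon^2T$. ∎

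*Proof of Proposition 5.* Give arm $i$ the distribution $\nu(\mu_i,v_i)$, where

$$\mu_i=\tfrac12+i\epsilon^2/K,\qquad \alpha v_i=8(K-i)\epsilon^2/K+28\epsilon\,\mathbf 1_{i\le K/2}.$$

The first objective strictly increases in $i$ and the second strictly decreases. All arms are therefore Pareto optimal with positive gaps, and $p_n=\mathbb P[\hat S=[K]]\to1$.

Some pair $(i,i+K/2)$ receives at most $2n/K$ pulls in expectation. Raise the mean of $i$ and lower that of $i+K/2$, each by $(\epsilon+\epsilon^2)/2$. Now $M(i+K/2,i)\le-\epsilon$, so $r_{[K]}\ge\epsilon$.

Let $q_n$ be the probability of returning $[K]$ on this new instance. The expected total Kullback–Leibler divergence of the samples is at least the binary divergence between $p_n$ and $q_n$ (Kaufmann et al., 2016, Lemma 1). By (6),

$$p_n\ln(1/q_n)-\ln2\le\frac{2n}K\,(1+o(1))\frac{\epsilon^2}2.$$

Divide by $n$ and let $n\to\infty$. ∎

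### B.5 Exact Leading Constants

Write $\kappa=\kappa(\rho)$. We first bound estimation errors in the gauge $\psi$.

**Lemma 12.** *Let $X\in[0,1]$ have mean $\mu$, and put $Y=X-\mu$. Then $\operatorname{Var}(Y^2-bY)$ is at most $G(b)$ for $b\ge2$, and at most $(3+b)^2/16$ for $0\le b\le2$.*

*Proof.* First let $b\ge2$.

**Case 1: $\mu\le\frac14$.** The map $y\mapsto y^2-by$ is $(b+\frac12)$-Lipschitz on $[-\mu,1-\mu]$, and $\operatorname{Var}X\le\frac3{16}$. The variance is at most $\frac3{16}(b+\frac12)^2$, which is the value at $z=\frac12$ in the definition of $G(b)$.

**Case 2: $\mu\ge\frac14$.** Put $z=2\mu-1$, $a=b+z\ge\frac32$ and $P=X(1-X)$. Then $Y^2-bY$ differs from $-(aY+P)$ by a constant, and $\mathbb EY^2=\mu(1-\mu)-\mathbb EP$. Therefore

$$\operatorname{Var}(Y^2-bY)\le\mathbb E(aY+P)^2=a^2\mu(1-\mu)-\mathbb E[P(a^2-2aY-P)].$$

Since $P\le2a(1-X)$, we have $2aY+P\le2a(1-\mu)\le a^2$. The variance is thus at most $a^2(1-z^2)/4\le G(b)$.

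Finally, the standard deviation is convex in $b$. It is at most $\frac12$ at $b=0$ and at most $\sqrt{G(2)}\le\frac54$ at $b=2$. So it is at most $(3+b)/4$ on $[0,2]$. ∎

**Lemma 13.** *For a batch of size $s$ and $0<t\le1/10$,*

$$\mathbb P[\psi(\theta-\hat\theta)\ge t]\le5\exp\big(-(1-10t)\kappa st^2\big).$$

*Proof.* Let $\bar Y$ and $\bar Z$ be the sample averages of $Y$ and $Y^2-\sigma^2$. The vector $d=\theta-\hat\theta$ satisfies

$$d^1=-\bar Y,\qquad d^2=\alpha(\bar Z-\rho\bar Y-\bar Y^2),\qquad d^1-d^2=-\alpha(\bar Z+3\bar Y-\bar Y^2).$$

By (1), $\mathbb P[|\bar Y|\ge2t]\le2e^{-8st^2}$, and $\kappa\le8$. If $|\bar Y|<2t$, then $\psi(d)\ge t$ requires one of

$$\alpha(\bar Z-\rho\bar Y),\qquad\pm\tfrac\alpha2(\bar Z+3\bar Y)$$

to be at least $t-2t^2$. These are averages of independent centered variables bounded by $1$ in absolute value.

By Lemma 12, the summands of the first have variance at most $\max\{\frac1{16},\alpha^2G(\rho)\}$. Applying the lemma to $1-X$, those of the other two have variance at most $\alpha^2G(3)/4$. Both bounds are at most $1/(2\kappa)$. Bernstein's inequality bounds each of the three probabilities by

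$$\exp\Big(-\frac{\kappa st^2(1-2t)^2}{1+6t}\Big)\le\exp\big(-(1-10t)\kappa st^2\big).\qquad∎$$

*Proof of Theorem 4(i).* The upper bound follows from Theorem 1 with $W(\epsilon)\le K$ and arbitrarily small $\gamma$.

For the lower bound, use the pair family with $\mu^*=\frac12$ and $w=\lfloor K/2\rfloor$. If $K$ is odd, place the extra arm at the base point with index $0$. Since $w\epsilon\to0$, (6) gives $J\sim\epsilon^2/2$ and $\Gamma=O(\epsilon)$. Lemma 11 yields

$$N_c\ge(1-\pi-o(1))\frac{2w}{\epsilon^2}\ln\frac w\delta$$

for every fixed $\pi\in(0,1)$. Let $\pi\downarrow0$. ∎

*Proof of Theorem 4(ii), lower bound.* For $|z|\le1$, put $\beta=\alpha(\rho+z)$ and

$$h(z)=\psi(1,\beta)=\max\{\tfrac12,\ \beta,\ \tfrac12(1-\beta)\}\in[\tfrac12,1).$$

Maximizing the three terms separately gives

$$\max_{|z|\le1}(1-z^2)h(z)^2=\max\{\tfrac14,\ 4\alpha^2G(\rho),\ \alpha^2G(3)\}=2/\kappa.$$

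Let $z\in(-1,1)$ be a maximizer. Use the anchor family with

$$\mu^*=\frac{1+z}2,\qquad\lambda\in\big(1/h(z),3\big],\qquad w=\Big\lfloor\frac1{\epsilon\ln(1/\epsilon)}\Big\rfloor.$$

Then $w\epsilon\to0$, $ws\sim K$ and $\ln(w/\delta)\sim\ln(1/(\epsilon\delta))$. Since $\phi'(\mu^*)=\beta$, the displacement is $d=\lambda\epsilon(1,\beta+o(1))$, uniformly over blocks. So eventually $\psi(d)\ge\epsilon$.

By (6), $J\sim2\lambda^2\epsilon^2/(1-z^2)$. The coefficient of $\epsilon^2$ tends to $\kappa$ as $\lambda\downarrow1/h(z)$. Apply Lemma 11, and then let $\pi\downarrow0$ and $\lambda\downarrow1/h(z)$. ∎

*Proof of Theorem 4(ii), upper bound.* Fix an integer $R\ge200$. In this proof, put

$$g=R^4,\quad\eta=\frac\epsilon R,\quad L=\ln\frac1{\epsilon\delta},\quad m=\Big\lceil\frac{(1+30/R)L}{\kappa\epsilon^2}\Big\rceil,\quad m'=\Big\lceil\frac L{\eta^2}\Big\rceil.$$

Use the following algorithm.

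1. Draw a pilot batch of size $\lceil m/R\rceil$ from every arm. Sort the arms into strips by $\lfloor(\tilde\theta_i^1-\tilde\theta_i^2)/\eta\rfloor$. Form as many disjoint groups of size $g$ as possible within each strip. In each group, the two arms with the largest pilot means are leaders and the others are followers.
2. Draw a batch of size $m$ from each follower and $m'$ from each leader. Discard follower $i$ if $\psi(\hat\theta_i-\hat\theta_k)\le5\eta$ for both of its leaders $k$. Let $A$ be the set of remaining arms. If $|A|>3K/g$, stop with an arbitrary output.
3. Let $B_1=\text{Thin}(A,\eta,2L)$, $B_2=\text{Thin}(A\setminus B_1,\eta,2L)$ and $B=B_1\cup B_2$. Draw a new batch of size $m'$ from each arm of $B$, and compute the empirical values $\hat M$.
4. Return the arms $j\in B_1$ with $\hat M(j,k)\ge\epsilon-2\eta$ for all $k\in B\setminus\{j\}$.

Since $m'=O(R^2m)$, Lemma 10 shows that the cost is always at most $(1+O(1/R)+o(1))Km$. As $R$ is arbitrary, it remains to prove that the error probability is $o(\delta)$.

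**Step 1: the algorithm rarely stops early.** A follower $i$ and its leader $k$ satisfy $\psi(\tilde\theta_i-\tilde\theta_k)\le\eta$. If all batches of a group have error at most $\eta$, then all of its followers are discarded.

There are at most $2/\eta+1$ strips. Since $K\epsilon\to\infty$, eventually at most $K/(2g)$ arms are ungrouped. So $|A|>3K/g$ requires at least $b=\lceil K/(2g^2)\rceil$ of the at most $2K$ batches to have error above $\eta$. By (1), each does so with conditional probability at most $q=2e^{-L/(4R^3)}$. The probability of stopping early is at most $(4eg^2q)^b$. This is eventually at most $e^{-2L}$, because $K,L\to\infty$.

**Step 2: the good event.** Fix an $\eta$-cover $\mathcal C$ of all arms, of size at most $\lceil1/\eta\rceil$. Consider the following conditions.

- Every follower $i\in\mathcal C$ has $\psi(\theta_i-\hat\theta_i)<\epsilon-12\eta$, and the second batches of its leaders have errors at most $\eta$.
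- The set $B_1$ $6\eta$-covers $A$, and $B_2$ $6\eta$-covers $A\setminus B_1$.
- All final batches have errors at most $\eta$.

For the second condition, apply Lemma 10(a), conditionally on the past, to smallest $\eta$-covers of $A$ and $A\setminus B_1$. For the others, use Lemma 13 and (1). Since $(1+30/R)(1-12/R)^2\ge1+2/R$, the total failure probability is eventually

$$O\big(\eta^{-1}e^{-(1+1/R)L}\big)=O\big(R\delta e^{-L/R}\big)=o(\delta).$$

Assume from now on that these conditions hold. If $i\in\mathcal C$ is discarded, subadditivity shows that both of its leaders $k$ satisfy

$$\psi(\theta_i-\theta_k)<\epsilon-6\eta.\tag{7}$$

**Step 3: required arms are returned.** Let $i\in D^+$ with $\Delta_i\ge\epsilon$. By Lemma 6, $M(i,k)\ge\epsilon$ and $\psi(\theta_i-\theta_k)\ge\epsilon$ for all $k\ne i$. The first inequality forces $i\in\mathcal C$. The second, together with (7), gives $i\in A$. The first then forces $i\in B_1$ and shows that $i$ passes the final test.

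**Step 4: forbidden arms are not returned.** Let $j\in B_1\setminus D^+$ with $\Delta_j\ge\epsilon$. Some $i\in\mathcal C$ has $M(j,i)\le\eta-\epsilon$.

If $i\in A$, put $k=i$. Otherwise choose a leader $k\ne j$ of $i$, for which (7) gives $M(i,k)<2\epsilon-12\eta$. In both cases $k\in A\setminus\{j\}$ and $M(j,k)\le\epsilon-11\eta$.

Either $k\in B_1$, or $k$ is $6\eta$-covered by an arm of $B_2$. Hence some $k'\in B\setminus\{j\}$ has $\hat M(j,k')\le\epsilon-3\eta$, and $j$ fails the final test.

Steps 3 and 4 give $r_{\hat S}<\epsilon$. ∎
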